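\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\dd}{dd}
\DeclareMathOperator{\vl}{vl}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}

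\title{Peak heights modulo $k$, conductors of cusp forms,\\ and the super nabla operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the peak heights modulo $k$ and the double descents of $k$-Dyck paths record the conductors, at $k+1$ places, of cuspidal automorphic representations of $\GL_n$ over $\Fq(z)$ that are simple supercuspidal at infinity. Burstein's symmetry of these statistics is the case $q=1$ of a symmetry among the places. Moreover, for every $k$, the space of these cusp forms has a grading whose character is $\nabla_*^ke_n$, where $\nabla_*$ is the super nabla operator. Hence $\nabla_*^ke_n$ is Schur positive in all $k+1$ alphabets whenever $q>k$ is a prime power. We also extend these results to prescribed local monodromy and to rational Dyck paths.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a positive integer $k$. A \emph{$k$-Dyck path} of \emph{down-size} $n$ is a word in $kn$ up-steps $u=(1,1)$ and $n$ down-steps $d=(1,-k)$ which, drawn from the origin, never passes below the horizontal axis. The vertex between two consecutive steps is a \emph{peak}, a \emph{valley}, a \emph{double ascent} or a \emph{double descent} according as these steps are $ud$, $du$, $uu$ or $dd$. Its \emph{height} is its ordinate. Write $\pk_i(P)$ for the number of peaks of $P$, other than the last one, whose height is $i$ modulo $k$, and $\dd(P)$ for the number of double descents.

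Burstein \cite{Bur} used a bijection with $(k+1)$-ary trees to prove that the joint distribution of $(\pk_0,\dots,\pk_{k-1},\dd)$ is invariant under all $(k+1)!$ permutations. Other symmetric joint distributions on lattice paths have since been found in \cite{DFQ,FLL}. We connect Burstein's symmetry with two problems that also involve $k+1$ interchangeable pieces of data.

The first concerns the modified Macdonald polynomials $\Ht_\mu[X]=\Ht_\mu[X;q,t]$. Bergeron, Haglund, Iraci and Romero \cite{BHIR} introduced the \emph{super nabla operator}, whose $k$-th power is the linear map
\[
\nabla_*^k\colon\ \Ht_\mu[X]\longmapsto \Ht_\mu[X_0]\,\Ht_\mu[X_1]\cdots\Ht_\mu[X_k].
\]
Scalar products of $\nabla_*^ke_n$ give the functions of the shuffle and Delta theorems \cite{CM1,Mel2,DM}. In \cite{BHIR} a lattice path formula is proved at $t=1$, and the question of Schur positivity is raised. We know of no earlier model for the whole of $\nabla_*^ke_n$, for general $k$, that retains both $q$ and $t$.

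The second is the problem of Drinfeld \cite{Dri} and Deligne \cite{Del} of counting cuspidal automorphic representations with prescribed ramification over a function field. By \cite{Laf}, this amounts to counting irreducible $\ell$-adic local systems. Yu \cite{Yu} solved the unramified case, and Deligne and Flicker \cite{DF} treated Steinberg local components. Gross \cite{Gro} allowed simple supercuspidal components as well. His first case gives the Kloosterman sheaves, studied further by Heinloth, Ng\^o and Yun \cite{HNY}. In \cite{DF,Gro} every ramified component lies in the discrete series. We allow arbitrary unipotent monodromy at any set of finite rational places of $\Fq(z)$.

In Section \ref{sec:main} we prove that $\nabla_*$ is the operator that adds one such place. This realizes $\nabla_*^ke_n$ as the graded character of a space of cusp forms, and leads to an enumeration of cuspidal representations by Burstein's statistics. The main outside input is Mellit's count \cite{Mel1} of vector bundles with a nilpotent endomorphism, which Carlsson and Mellit \cite{CM2} have applied to the ordinary nabla operator.

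In Section \ref{sec:ext} we refine the enumeration by the Jordan types of the local monodromies and determine which types occur. We then allow any supercuspidal component whose conductor exponent is prime to $n$, which brings in rational Dyck paths.

\section{Main results}\label{sec:main}

Let $\mathcal{P}^k_n$ be the set of $k$-Dyck paths of down-size $n$. For $P\in\mathcal{P}^k_n$, let $\vl(P)$ be the sum of $\lfloor h/k\rfloor$ over the heights $h$ of the valleys of $P$.

Let $n\ge2$, let $q>k$ be a prime power, and put $F=\Fq(z)$ and $G=\GL_n$. Write $F_v\supset\cO_v$ for the completion at a place $v$ and its ring of integers, and $\A$ for the adeles. Fix distinct elements $p_0,\dots,p_k$ of $\Fq$, regarded as places. Statements that do not involve $k$-Dyck paths also allow $k=0$.

Extend the standard basis $\varepsilon_0,\dots,\varepsilon_{n-1}$ of $F_\infty^n$ to all integer indices by $\varepsilon_{i+n}=z^{-1}\varepsilon_i$. Let $\Lambda_i$ be the lattice spanned by the $\varepsilon_j$ with $j\ge i$, and define $\Pi\in G(F_\infty)$ by $\Pi\varepsilon_i=\varepsilon_{i+1}$. Let $\fP^m$ be the set of matrices $\theta$ with $\theta\Lambda_i\subseteq\Lambda_{i+m}$ for all $i$. For such $\theta$, define $\gamma^m_i(\theta)\in\Fq$ by
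\[
\theta\varepsilon_i\equiv\gamma_i^m(\theta)\,\varepsilon_{i+m}\pmod{\Lambda_{i+m+1}},
\qquad\text{and put}\qquad
\gamma^m(\theta)=\sum_{i=0}^{n-1}\gamma^m_i(\theta).
\]
Let $U=1+\fP^1$ and $M=\Pi^{\mathbb Z}\,\Fq^\times\, U$. The group $M$ contains the centre $F_\infty^\times$. Given a nontrivial additive character $\psi$ of $\Fq$, let $\tau_1$ be the character of $M$ that is trivial on $\Pi$ and on $\Fq^\times$, with $\tau_1(1+\theta)=\psi(\gamma^1(\theta))$. Compact induction of $\tau_1$ to $G(F_\infty)$ gives an irreducible supercuspidal representation $\sigma_1$ \cite{Car}, called \emph{simple} \cite{GR}.

For a supercuspidal $\sigma$, let $\mathcal{C}^k_n(\sigma)$ be the set of cuspidal automorphic representations $\pi$ of $G(\A)$ such that
\begin{itemize}
\item $\pi_\infty\cong\sigma$,
\item each $\pi_{p_j}$ has a nonzero vector fixed by an Iwahori subgroup, and
\item $\pi$ is unramified at every other place.
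\end{itemize}
Put $\mathcal{C}^k_n=\mathcal{C}^k_n(\sigma_1)$. Each $\pi_{p_j}$ is generic \cite{Sha}, so it is parabolically induced from unramified twists of Steinberg representations \cite[Theorem 9.7]{Zel}. Their ranks form a partition $\lambda^j(\pi)$ of $n$, the Jordan type of the monodromy at $p_j$. The \emph{conductor exponent} of $\pi$ at $p_j$ is $c_j(\pi)=n-\ell(\lambda^j(\pi))$, where $\ell$ denotes the number of parts.

\begin{theorem}\label{thm:conductors}
We have
\begin{equation}\label{eq:main}
\sum_{\pi\in\mathcal{C}^k_n}\prod_{j=0}^ky_j^{c_j(\pi)}
=\sum_{P\in\mathcal{P}^k_n}q^{\vl(P)}\,y_0^{\pk_0(P)}\cdots y_{k-1}^{\pk_{k-1}(P)}\,y_k^{\dd(P)}
\prod_h\Bigl(1+\bigl(q^{\lfloor h/k\rfloor}-1\bigr)y_{h\bmod k}\Bigr),
\end{equation}
where $h$ runs over the heights of the double ascents of $P$, with multiplicity. The right-hand side, as a polynomial in $q,y_0,\dots,y_k$, is symmetric in $y_0,\dots,y_k$.
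\end{theorem}

At $q=1$ the last assertion is Burstein's theorem. The symmetry is not evident on the left either, since in general no automorphism of the projective line permutes the $p_j$.

We deduce Theorem \ref{thm:conductors} from a finer statement with a second parameter $t$, which requires two definitions. For $g\in G(\A)$, let $E(g)$ be the vector bundle on $\mathbb{P}^1$ with generic fibre $F^n$ and completed stalks $g_v\cO_v^n$. Call a bundle $E$ \emph{negative} if it has no summand of positive degree, that is, if $H^0(E(-1))=0$.

\begin{definition}\label{def:depth}
The bundles $E(g\Pi^i)$, $i\in\mathbb Z$, form a decreasing chain in which the degree drops by one at each step. The \emph{depth} of $g$ is $\dep(g)=-\deg E(g\Pi^i)$, where $i$ is least such that $E(g\Pi^i)$ is negative.
\end{definition}

Let $K=\prod_{v\ne\infty}G(\cO_v)$. The depth is a nonnegative integer that depends only on the double coset $G(F)gKM$, and only finitely many double cosets have a given depth. Let $K^1$ be the kernel of the map $K\to G(\Fq)^{k+1}$ given by reduction at $p_0,\dots,p_k$. Write $\chi^\lambda$ for the unipotent characters of $G(\Fq)$, so that $\chi^{(n)}$ is trivial and $\chi^{(1^n)}$ is the Steinberg character.

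\begin{definition}\label{def:ch}
Let $\tau$ be a finite-dimensional smooth representation of $M$ that is trivial on $F_\infty^\times$. Let $\mathcal{A}_\delta(\tau)$ be the space of $M$-equivariant linear maps from $\tau$ to the functions on $G(F)\backslash G(\A)/K^1$ supported in depth $\delta$. It is a representation of $G(\Fq)^{k+1}$. The \emph{graded character} is
\[
\ch_k(\tau)=\sum_{\delta\ge0}t^\delta\sum_{\lambda^0,\dots,\lambda^k\vdash n}
\bigl\langle\mathcal{A}_\delta(\tau),\,\chi^{\lambda^0}\otimes\dots\otimes\chi^{\lambda^k}\bigr\rangle\;
s_{\lambda^0}[X_0]\cdots s_{\lambda^k}[X_k].
\]
\end{definition}

\begin{theorem}\label{thm:supernabla}
For every $k\ge0$ and every prime power $q>k$,
\[
\ch_k(\tau_1)=\nabla_*^ke_n .
\]
In particular, for such $q$, the coefficient of each $s_{\lambda^0}[X_0]\cdots s_{\lambda^k}[X_k]$ in $\nabla_*^ke_n$ is a polynomial in $t$ with nonnegative integer coefficients.
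\end{theorem}

For a nilpotent endomorphism $\theta$ of an $n$-dimensional space over $\Fq$, put
\[
Q_\theta[X]=\sum_{\lambda\vdash n}\chi^\lambda(1+\theta)\,s_\lambda[X].
\]
The coefficient of $x^\alpha$ in $Q_\theta$ is the number of $\theta$-stable flags of type $\alpha$. Let $W$ be a function on the nilpotent matrices over $\cO_\infty$ that is invariant under conjugation by $G(\cO_\infty)$. It can be evaluated on a nilpotent endomorphism of a bundle by trivializing the bundle at $\infty$. For $\mu\vdash n$, put
\[
\Omega_\mu(W)=\sum_E\frac{t^{-\deg E}}{|\Aut E|}\sum_\theta W(\theta)\prod_{j=0}^kQ_{\theta(p_j)}[X_j].
\]
Here $E$ runs over the isomorphism classes of negative bundles of rank $n$, and $\theta$ over the nilpotent endomorphisms of $E$ whose Jordan type on the generic fibre is conjugate to $\mu$. Mellit \cite[Section 5]{Mel1} proved that
\begin{equation}\label{eq:mellit}
\Omega_\mu(1)=\frac{\Ht_\mu[X_0]\cdots\Ht_\mu[X_k]}{\prod(q^a-t^{l+1})(q^{a+1}-t^l)},
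\end{equation}
where the product is over the cells of $\mu$, and $a$ and $l$ are the arm and leg of a cell. The next lemma is a form of the factorization theorem in \cite{Mel1}. We include its deduction from \eqref{eq:mellit}.

\begin{lemma}\label{lem:indep}
We have $\Omega_\mu(W)=\omega_\mu(W)\,\Omega_\mu(1)$, where $\omega_\mu(W)\in\mathbb{C}[[t]]$ depends neither on $k$ nor on $p_0,\dots,p_k$.
\end{lemma}

\begin{proof}
Fix a nilpotent matrix $\theta$ over $\Fq$ of the given type, with centralizer $C\subseteq G$ and kernel $V$. The pairs $(E,\theta)$ being counted correspond to the $C(F)$-orbits on families $(L_v)$ of $\theta$-stable lattices $L_v\subset F_v^n$, almost all of them standard. Each orbit is weighted by the reciprocal of the order of its stabilizer.

The group $C$ acts on $V$ through the full stabilizer of the flag $(V\cap\operatorname{im}\theta^i)_i$. By the Iwasawa decomposition, $C(F_v)$ is transitive on the lattices in $V(F_v)$. Thus every $C(F_v)$-orbit $o$ of $\theta$-stable lattices has a representative $L_o$ with $L_o\cap V(F_v)=V(\cO_v)$. For the orbit of the standard lattice, choose the standard lattice. Take the left Haar measure on $C(F_v)$ with $\vol C(\cO_v)=1$, and put
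\[
\nu(o)=t^{-\deg L_o}/\vol\bigl(\operatorname{Stab}L_o\bigr),
\]
where $\deg L_o$ is the contribution of $L_o$ to the degree of a bundle.

Choose an orbit $o_v$ at each place, almost all standard. The corresponding families of lattices are the $(\zeta_vL_{o_v})$ with $\zeta\in C(\A)$. The bundle $E$ given by such a family has degree $\deg E(\zeta)+\sum_v\deg L_{o_v}$. Since $\theta$ acts nilpotently on $H^0(E(-1))$, the bundle $E$ is negative exactly when its subbundle $\ker\theta$ is. That subbundle has stalks $\zeta_vV(\cO_v)$, so $E$ is negative exactly when $E(\zeta)$ is. Each double coset in $C(F)\backslash C(\A)/\prod_v\operatorname{Stab}L_{o_v}$ has volume $\prod_v\vol(\operatorname{Stab}L_{o_v})/|\Aut(E,\theta)|$. Therefore the sum of $t^{-\deg E}/|\Aut(E,\theta)|$ over the negative pairs with these local orbits is
\[
I\cdot\prod_v\nu(o_v),\qquad\text{where}\quad
I=\int_{\substack{\zeta\in C(F)\backslash C(\A)\\ E(\zeta)\text{ negative}}}t^{-\deg E(\zeta)}\,d\zeta .
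\]
The power series $I$ does not depend on the $o_v$ and has a positive constant term. There are finitely many negative pairs of each degree, and none of positive degree. Hence the sum of the monomials $\prod_v\nu(o_v)$ converges in $\mathbb{Q}[[t]]$.

Finally, $W(\theta)$ depends only on $o_\infty$, while the factors $Q_{\theta(p_j)}$ depend only on orbits at finite places. So we may take
$\omega_\mu(W)=\sum_o\nu(o)W(o)\big/\sum_o\nu(o)$, with both sums over the orbits at $\infty$.
\end{proof}

\begin{proposition}\label{prop:addplace}
For every $\tau$ as in Definition \ref{def:ch}, the series $\ch_k(\tau)$ is independent of $p_0,\dots,p_k$, and
$\ch_k(\tau)=\nabla_*^k\ch_0(\tau)$.
\end{proposition}

\begin{proof}
Since $\Pi$ changes degrees, we have $G(F)\cap gKMg^{-1}=\Fq^\times A_g$, where $A_g=G(F)\cap gKUg^{-1}$. The elements of $A_g$ are the $1+\theta$ with $\theta\in\operatorname{End}E(g)$ and $g_\infty^{-1}\theta g_\infty\in\fP^1$. Such a $\theta$ is nilpotent, because its characteristic polynomial has constant coefficients and its value at $\infty$ is nilpotent. Scalars act trivially in $\tau$ and in unipotent representations. Frobenius reciprocity on each double coset therefore gives
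\begin{equation}\label{eq:mackey}
\ch_k(\tau)=\sum_{g\in G(F)\backslash G(\A)/KM}\frac{t^{\dep(g)}}{|A_g|}
\sum_{1+\theta\in A_g}\tr\tau\bigl(1+g_\infty^{-1}\theta g_\infty\bigr)\prod_{j=0}^kQ_{\theta(p_j)}[X_j].
\end{equation}

The double coset $G(F)gKM$ is the disjoint union of the double cosets $G(F)g\Pi^iKU$, $i\in\mathbb Z$. Neither $A_g$ nor the inner sum changes when $g$ is replaced by $g\Pi^i$. By Definition \ref{def:depth}, the negative bundles among the $E(g\Pi^i)$ have degrees $-\dep(g),-\dep(g)-1,\dots$, each occurring once. Hence $\ch_k(\tau)/(1-t)$ is obtained from \eqref{eq:mackey} by summing over the $g\in G(F)\backslash G(\A)/KU$ with $E(g)$ negative, and replacing $\dep(g)$ by $-\deg E(g)$.

The classes $g$ with $E(g)\cong E$ are the orbits of $\Aut E$ on $G(\cO_\infty)/U$, and their stabilizers are the groups $A_g$. Let $W(\theta)$ be the value at $1+\theta$ of the character of $G(\cO_\infty)$ induced from $\tau|_U$. Grouping the terms by $E$, we obtain
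\[
\ch_k(\tau)=(1-t)\sum_{\mu\vdash n}\Omega_\mu(W).
\]
By Lemma \ref{lem:indep} and \eqref{eq:mellit}, this equals $\sum_\mu\beta_\mu\prod_j\Ht_\mu[X_j]$, with coefficients $\beta_\mu$ that are independent of $k$ and of the places. The $\Ht_\mu$ remain a basis when $q$ is specialized to a number greater than $1$. Comparing with $k=0$ proves the claim.
\end{proof}

It remains to treat a single place. A \emph{labelled rank set} is a pair $(R,w)$, where $R$ is a set of $n$ integers, distinct modulo $n$, with $\min R=0$, and $w$ maps $R$ to the positive integers. Put $x^w=\prod_{\rho\in R}x_{w(\rho)}$ and $\area(R)=\sum_{\rho\in R}\lfloor\rho/n\rfloor$. A triple $(\rho,\rho',a)\in R\times R\times\mathbb Z$ is \emph{admissible} if $a\ge1$, or if $a=0$ and $w(\rho')\le w(\rho)$. Its \emph{order} is $\rho-\rho'-na$. Say that $(R,w)$ is \emph{$m$-stable} if no admissible triple has order $m$, and let $\inv_m(R,w)$ be the number of admissible triples with order in $[1,m-1]$.

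\begin{lemma}\label{lem:oneplace}
Let $m\ge1$. Suppose that for every nilpotent $\theta\in\fP^1$,
\begin{equation}\label{eq:trace}
\tr\tau(1+\theta)=
\begin{cases}
\dim\tau\cdot\psi(\gamma^m(\theta)),&\text{if }\theta\in\fP^m,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Then $\ch_0(\tau)=\dim\tau\cdot\sum t^{\area(R)}q^{-\inv_m(R,w)}x^w$, summed over the $m$-stable labelled rank sets.
\end{lemma}

\begin{proof}
We may take $p_0=0$. By \eqref{eq:mackey}, the coefficient of $x^\alpha$ in $\ch_0(\tau)$ is $\sum t^{\dep(g)}\dim\tau^A$. This sum is over the double cosets $g$ together with an $A_g$-orbit of flags of type $\alpha$ in the fibre at $0$, and $A\subseteq A_g$ is the stabilizer of the flag. Normalize $g$ so that $E(g)$ is negative and $E(g\Pi^{-1})$ is not.

By the Birkhoff decomposition, a bundle on $\mathbb P^1$ with flags at $0$ and $\infty$ is a sum of line bundles compatible with both flags. The degrees of the summands, together with their positions in the two flags, are complete invariants. Thus, after moving $g$ within $gU$, there is a basis $(s_\rho)_{\rho\in R}$ of the sections of $E(g)$ over the affine line such that $s_\rho=g_\infty\varepsilon_{n-1-\rho}$, and such that the $b$-th space of the flag at $0$ is spanned by the $s_\rho(0)$ with $w(\rho)\le b$. The summand spanned by $s_\rho$ has degree $-\lfloor\rho/n\rfloor$ in $E(g)$ and degree $-\lfloor(\rho-1)/n\rfloor$ in $E(g\Pi^{-1})$. So our normalization says that $\min R=0$. The terms of the sum are therefore indexed by labelled rank sets, and $\dep(g)=\area(R)$.

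Consider the map that sends $s_\rho$ to $z^as_{\rho'}$ and kills the other basis vectors. It is regular on the affine line and preserves the flag at $0$ exactly when $(\rho,\rho',a)$ is admissible. After conjugation by $g_\infty$, it lies in $\fP^j$ and has $\gamma^j=1$, where $j$ is the order of the triple. Hence $A-1$ has a basis indexed by the admissible triples of positive order. The average of \eqref{eq:trace} over $A$ is $0$ if one of these has order $m$, and is $\dim\tau\cdot q^{-\inv_m(R,w)}$ otherwise.
\end{proof}

We next identify the value of the graded character at $t=1$.

\begin{proposition}\label{prop:spectral}
Suppose that the representation $\sigma$ compactly induced from $\tau$ is irreducible and supercuspidal. Then $\ch_k(\tau)$ is a polynomial in $t$, and
\[
\ch_k(\tau)\big|_{t=1}=\sum_{\pi\in\mathcal{C}^k_n(\sigma)}e_{\lambda^0(\pi)}[X_0]\cdots e_{\lambda^k(\pi)}[X_k].
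\]
\end{proposition}

\begin{proof}
A monomial in $X_0,\dots,X_k$ determines a parabolic subgroup of $G(\Fq)^{k+1}$. Let $K'\subseteq K$ be its preimage. The coefficient of the monomial in $\ch_k(\tau)$ is the graded dimension of the space of $M$-maps from $\tau$ to the functions on $G(F)\backslash G(\A)/K'$. Such a map extends uniquely to a $G(F_\infty)$-map from $\sigma$. Its image consists of cusp forms, since constant terms factor through Jacquet modules of $\sigma$, which vanish. The centre acts trivially, because $\A^\times=F^\times F_\infty^\times\prod_{v\ne\infty}\cO_v^\times$.

Cusp forms of fixed level and central character form a finite-dimensional space \cite{Har}, so the coefficient is a polynomial in $t$. By multiplicity one \cite{Sha}, its value at $t=1$ is the sum, over cuspidal $\pi$ with $\pi_\infty\cong\sigma$, of the dimensions of the $K'$-invariants in $\bigotimes_{v\ne\infty}\pi_v$. Only the $\pi\in\mathcal{C}^k_n(\sigma)$ contribute. The invariants of the first congruence subgroup in $\pi_{p_j}$ form the representation of $G(\Fq)$ that is parabolically induced from Steinberg representations with ranks $\lambda^j(\pi)$. Under $\chi^\lambda\mapsto s_\lambda$, it corresponds to $e_{\lambda^j(\pi)}$.
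\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:supernabla}]
A labelled rank set is $m$-stable if and only if, for all $\rho,\rho'\in R$ with $\rho\equiv\rho'+m\pmod n$,
\begin{equation}\label{eq:stable}
\rho<\rho'+m,\qquad\text{or}\qquad\rho=\rho'+m\ \text{ and }\ w(\rho)<w(\rho').
\end{equation}
For $m=1$, starting from $0\in R$, this forces $R=\{0,1,\dots,n-1\}$ and $w(0)>\dots>w(n-1)$. The character $\tau_1$ satisfies \eqref{eq:trace} with $m=1$, so Lemma \ref{lem:oneplace} gives $\ch_0(\tau_1)=e_n$. (This case is the rigidity of the Kloosterman representation \cite{Gro,HNY}.) Now apply Propositions \ref{prop:addplace} and \ref{prop:spectral}.
\end{proof}

\begin{example}
Let $n=2$. There is one double coset of each depth $\delta$, with $E(g)=\cO\oplus\cO(-\delta)$. The group $A_g$ consists of the polynomials of degree at most $\delta$, and $\tau_1$ applies $\psi$ to the coefficient of $z^\delta$. The character that is Steinberg at $r$ places and trivial at the others has multiplicity $q^{r-1-\delta}$ if $\delta<r$, and $0$ otherwise. Summing over $\delta$ gives $(q^r-t^r)/(q-t)$, in agreement with $e_2=(\Ht_{(2)}-\Ht_{(1,1)})/(q-t)$.
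\end{example}

To reach lattice paths, we specialize to $t=1$ by the method of Garsia and Haiman \cite{GH}. At $t=1$ the basis $\Ht_\mu$ becomes the basis $\prod_i\Ht_{\mu_i}$, where
\[
\Ht_a=(1-q)\cdots(1-q^a)\,h_a[X/(1-q)]=\sum_{w\in\mathbb{Z}_{>0}^a}q^{\operatorname{maj}(w)}x^w .
\]
Hence $\nabla_*^k$ specializes to an algebra homomorphism. Put $D_a=(q-1)(q^2-1)\cdots(q^a-1)$ and $Z(s)=\sum_{a\ge0}s^a\Ht_a/D_a$. Then $\sum_{n\ge1}e_ns^n=(Z(qs)-Z(s))/Z(s)$, so
\[
e_n=\sum_{\alpha}\kappa_\alpha\,\Ht_{\alpha_1}\cdots\Ht_{\alpha_\ell},
\qquad
\kappa_\alpha=\frac{(-1)^{\ell-1}(q^{\alpha_\ell}-1)}{D_{\alpha_1}\cdots D_{\alpha_\ell}},
\]
where $\alpha=(\alpha_1,\dots,\alpha_\ell)$ runs over the compositions of $n$.

Let $\alpha(0),\dots,\alpha(n-1)$ denote the sequence $0,1,\dots,\alpha_1-1,\,0,1,\dots,\alpha_2-1,\dots$. For $J\subseteq[1,n-1]$, let $\lambda(J)$ list the component sizes of the graph on $[1,n]$ with edges $\{i,i+1\}$, $i\in J$. A possible descent in position $i$ contributes the factor $1+(q^i-1)[w_i>w_{i+1}]$ to $q^{\operatorname{maj}(w)}$. Expanding these factors, and using Theorem \ref{thm:supernabla} and Proposition \ref{prop:spectral}, we get
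\begin{equation}\label{eq:types}
\sum_{\pi\in\mathcal{C}^k_n}\prod_{j=0}^ke_{\lambda^j(\pi)}[X_j]
=\sum_\alpha\kappa_\alpha\prod_{j=0}^k\ \sum_{J\subseteq[1,n-1]}e_{\lambda(J)}[X_j]\prod_{i\in J}\bigl(q^{\alpha(i)}-1\bigr).
\end{equation}

The next lemma removes the signs. On a space with basis $b_0,b_1,\dots$, define operators $S,T$ and a linear form $\eta$, depending on a parameter $y$, by
\[
Sb_h=b_{h+1},\qquad Tb_h=q^hb_h+\sum_{h'<h}q^{h'}y^{h-h'-1}b_{h'},\qquad\eta(b_h)=y^h .
\]

\begin{lemma}\label{lem:transfer}
For any polynomials $\phi_1,\dots,\phi_{n-1}$,
\[
\eta\bigl(\phi_{n-1}(T)S\cdots\phi_1(T)S\,b_0\bigr)
=\sum_\alpha\kappa_\alpha\prod_{i=1}^{n-1}\phi_i\bigl(q^{\alpha(i)}\bigr)\Bigl(1+\bigl(q^{\alpha(i)}-1\bigr)y\Bigr).
\]
\end{lemma}

\begin{proof}
The definitions give $TS\xi=qST\xi+\eta(\xi)b_0$ and $\eta(S\xi)=y\,\eta(\xi)$ for every vector $\xi$. Put $\xi_0=b_0$ and $\xi_{a+1}=(q^{a+1}-1)S\xi_a+\eta(\xi_a)b_0$. By induction,
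\[
T\xi_a=q^a\xi_a,\qquad
\eta(\xi_a)=\prod_{i=1}^a\bigl(1+(q^i-1)y\bigr),\qquad
S\xi_a=\frac{\xi_{a+1}-\eta(\xi_a)\xi_0}{q^{a+1}-1}.
\]
Expand the left-hand side in the vectors $\xi_a$. Each $S$ either raises the index by one or resets it to zero, so the successive indices are $\alpha(0),\dots,\alpha(n-1)$ for a composition $\alpha$. Apart from the eigenvalues of the $\phi_i(T)$, a part of size $a$ contributes $-\eta(\xi_{a-1})/D_a$, except that the last part contributes $\eta(\xi_{a-1})/D_{a-1}$. The product of these factors is the term indexed by $\alpha$ on the right.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conductors}]
Apply the linear maps $e_\lambda[X_j]\mapsto y_j^{n-\ell(\lambda)}$ to \eqref{eq:types}. Since $n-\ell(\lambda(J))=|J|$, the left-hand side of \eqref{eq:main} equals
\[
\sum_\alpha\kappa_\alpha\prod_{j=0}^k\prod_{i=1}^{n-1}\Bigl(1+\bigl(q^{\alpha(i)}-1\bigr)y_j\Bigr),
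\]
which is symmetric in $y_0,\dots,y_k$. From now on $q$ may be an indeterminate. By Lemma \ref{lem:transfer} with $y=y_k$, this sum is $\eta\bigl((\phi(T)S)^{n-1}b_0\bigr)$, where $\phi(T)=\prod_{c=0}^{k-1}(1+(T-1)y_c)$.

The successive up-steps of a path in $\mathcal{P}^k_n$ start at heights congruent to $0,1,2,\dots$ modulo $k$. Record an up-step starting at height $kh+c$, with $0\le c<k$, by the state $b_h$. The first $k$ up-steps are consecutive and have state $b_0$, and the double ascents between them have weight $1$. Suppose that an up-step ends at height $kh+c$ and is not the last one. If $c=0$, the quotient $h$ has just increased by one, which accounts for $S$. There are two ways to continue:
\begin{itemize}
\item an up-step follows at once, giving a double ascent of weight $1+(q^h-1)y_c$;
\item $h-h'\ge1$ down-steps follow, giving a peak of residue $c$, then $h-h'-1$ double descents, then a valley at height $kh'+c$, with total weight $y_c\,y_k^{h-h'-1}q^{h'}$.
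\end{itemize}
These weights are the matrix entries of $1+(T-1)y_c$. If the last up-step has state $b_h$, it is followed by $h+1$ down-steps, whose double descents contribute $y_k^h=\eta(b_h)$. Thus $\eta\bigl((\phi(T)S)^{n-1}b_0\bigr)$ is the right-hand side of \eqref{eq:main}.
\end{proof}

The $k+1$ statistics of a path add up to $n-1$. Taking the terms of lowest degree in \eqref{eq:main}, we obtain the following.

\begin{corollary}\label{cor:minimal}
Every $\pi\in\mathcal{C}^k_n$ has $\sum_jc_j(\pi)\ge n-1$. If $r_0+\dots+r_k=n-1$, then the number of $\pi\in\mathcal{C}^k_n$ with conductor exponents $(r_0,\dots,r_k)$ is $\sum_Pq^{\vl(P)}$, summed over the $P\in\mathcal{P}^k_n$ with
\[
(\pk_0,\dots,\pk_{k-1},\dd)(P)=(r_0,\dots,r_k).
\]
Moreover, Burstein's equidistribution holds on each set of paths with a fixed value of $\vl$.
\end{corollary}

\begin{example}
Let $k=2$ and $n=3$. The paths with statistics $(1,1,0)$ are $u^4dudud$, $u^2du^3dud$ and $u^3dudu^2d$. Those with statistics $(0,1,1)$ are $u^5dud^2$, $u^3du^3d^2$ and $u^5d^2ud$. In both lists $\vl$ takes the values $1,0,0$, so each of these two conductors occurs for exactly $q+2$ representations.
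\end{example}

\begin{example}
Only the path $u^{kn}d^n$ contributes to the coefficient of $(y_0\cdots y_k)^{n-1}$. Hence exactly $D_{n-1}^k$ members of $\mathcal{C}^k_n$ are twists of the Steinberg representation at every $p_j$. This is the extreme case to which the trace formula method of \cite{Gro} applies.
\end{example}

\section{Extensions and generalizations}\label{sec:ext}

\subsection{Jordan types and Motzkin paths}

Theorem \ref{thm:conductors} records only the number of Jordan blocks at each place. Their sizes can be prescribed as well if we allow level steps. Let $\mathcal{M}(r_1,\dots,r_{n-1})$ be the set of Motzkin paths that begin with an up-step and have $n-1$ up-steps, the $i$-th of which is followed by exactly $r_i$ level or down-steps before the next up-step or the end. Give weight $q^h-1$ to a level step at height $h$, and weight $q^h$ to a down-step ending at height $h$. The weight of a path is the product of these.

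\begin{theorem}\label{thm:jordan}
Let $\lambda^0,\dots,\lambda^k\vdash n$ and $r=\sum_j(n-\ell(\lambda^j))$. The number of $\pi\in\mathcal{C}^k_n$ with $\lambda^j(\pi)=\lambda^j$ for all $j$ is
\[
N(q)=\sum_{J_0,\dots,J_k}\ \sum_{P\in\mathcal{M}(r_1,\dots,r_{n-1})}\operatorname{weight}(P),
\]
where $J_j$ runs over the subsets of $[1,n-1]$ with $\lambda(J_j)=\lambda^j$, and $r_i=|\{j:i\in J_j\}|$. Moreover,
\begin{itemize}
\item such a $\pi$ exists if and only if $r\ge n-1$;
\item $N(1)=0$ unless $r=n-1$, in which case $N(1)$ is the number of factorizations of a fixed $n$-cycle into permutations of cycle types $\lambda^0,\dots,\lambda^k$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the coefficient of $\prod_je_{\lambda^j}[X_j]$ in \eqref{eq:types}, and apply Lemma \ref{lem:transfer} with $y=0$ and $\phi_i(T)=(T-1)^{r_i}$. For $y=0$ we have $(T-1)b_0=0$ and $(T-1)b_h=(q^h-1)b_h+q^{h-1}b_{h-1}$ when $h\ge1$. This gives the formula.

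Each path has $n-1$ down-steps and $r-n+1$ level steps, so $r\ge n-1$ is necessary. Conversely, suppose that $r\ge n-1$, and choose each $J_j$ so that its component sizes weakly increase from left to right. For $1\le a\le n-1$, at most $a\,\ell(\lambda^j)/n$ components lie entirely within the last $a$ vertices. Hence $|J_j\cap[n-a,n-1]|\ge a(n-\ell(\lambda^j))/n$, and
\[
r_{n-a}+\dots+r_{n-1}\ge ar/n>a-1 .
\]
Among the $r$ steps that are not up-steps, let the last $n-1$ be down-steps and the others be level. By the inequality, every suffix of the resulting path has at least as many down-steps as up-steps, so it is a Motzkin path. Its level steps come after the first up-step and before the first down-step, so its weight is positive.

At $q=1$ level steps have weight zero, so $N(1)=0$ unless $r=n-1$. In that case $N(1)$ counts the tuples $(J_j)$ with $r_1+\dots+r_i\le i$ for all $i$. An $n$-gon has $n(\ell(\lambda)-1)!/\prod_am_a(\lambda)!$ proper edge subsets with component sizes $\lambda$, where $m_a(\lambda)$ is the multiplicity of $a$ in $\lambda$. Number its edges $0,\dots,n-1$. By the cycle lemma, exactly one of the $n$ simultaneous rotations of a tuple of such subsets satisfies $r_0+\dots+r_i\le i$ for all $i$, and this forces $r_0=0$. Therefore
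\[
N(1)=n^k\prod_{j=0}^k\frac{(\ell(\lambda^j)-1)!}{\prod_am_a(\lambda^j)!},
\]
which is the number of factorizations found by Goulden and Jackson \cite{GJ}.
\end{proof}

\subsection{Rational Dyck paths}

Propositions \ref{prop:addplace} and \ref{prop:spectral} apply to every irreducible supercuspidal $\sigma$ with trivial central character that is compactly induced from $M$. For all such $\sigma$, the distribution of $(\lambda^0(\pi),\dots,\lambda^k(\pi))$ on $\mathcal{C}^k_n(\sigma)$ is therefore symmetric, and is determined by the case of one place. We now compute it when the conductor exponent of $\sigma$ is $n+m$, with $m\ge1$ prime to $n$.

These representations were described by Carayol \cite{Car}. After rescaling $z$ and choosing $\psi$ suitably, $\sigma$ is compactly induced from a representation $\tau$ of $M$ of dimension $q^{(m-1)(n-1)/2}$, in which $1+\theta$ acts by the scalar $\psi(\gamma^m(\theta))$ for all $\theta\in\fP^m$. Here $\tau$ is an isotypic component, for $1+\fP^m$, of Carayol's very cuspidal representation of the normalizer of the Iwahori subgroup.

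An \emph{$(m,n)$-Dyck path} has $n$ steps $(1,m)$ and $m$ steps $(1,-n)$, starts at the origin, and never passes below the axis. By \eqref{eq:stable}, an $m$-stable labelled rank set is the same as such a path with its up-steps labelled, the labels strictly decreasing along each run of up-steps. The set $R$ consists of the starting heights of the up-steps, and $\area(R)$ is the usual area of the path. Put
\[
e_{m,n}=\sum_{(R,w)\ m\text{-stable}}t^{\area(R)}\,q^{(m-1)(n-1)/2-\inv_m(R,w)}\,x^w .
\]
Up to reversing the alphabet, this is the generating function of rational parking functions by area and dinv, in the form given in \cite{Hik,GMV}. By the rational shuffle theorem \cite{Mel2}, it is symmetric in $q$ and $t$ and satisfies $\nabla e_{m,n}=e_{m+n,n}$. Let $N_a(y_0,\dots,y_k)$ denote the right-hand side of \eqref{eq:main} for down-size $a$.

\begin{theorem}\label{thm:rational}
Let $\sigma$ be an irreducible supercuspidal representation of $G(F_\infty)$ with trivial central character and conductor exponent $n+m$, where $\gcd(m,n)=1$. Then $\ch_k(\tau)=\nabla_*^ke_{m,n}$, so $\nabla_*^ke_{m,n}$ is Schur positive for every prime power $q>k$. Moreover,
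\[
\sum_{\pi\in\mathcal{C}^k_n(\sigma)}\prod_{j=0}^ky_j^{c_j(\pi)}=\sum_Pq^{\area(P)}\prod_aN_a(y_0,\dots,y_k),
\]
where $P$ runs over the $(m,n)$-Dyck paths and $a$ over the lengths of the maximal runs of up-steps of $P$. The cardinality of $\mathcal{C}^k_n(\sigma)$ is the sum of $q^{\area(P)}$ over all $(m+kn,n)$-Dyck paths $P$.
\end{theorem}

\begin{proof}
We first verify \eqref{eq:trace}. Let $\theta\in\fP^j\setminus\fP^{j+1}$ be nilpotent, with $1\le j<m$. For $\theta'\in\fP^{m-j}$, the commutator of $1+\theta'$ and $1+\theta$ is congruent to $1+\theta'\theta-\theta\theta'$ modulo $\fP^{m+1}$, and
\[
\gamma^m(\theta'\theta-\theta\theta')=\sum_{i=0}^{n-1}\gamma^{m-j}_i(\theta')\bigl(\gamma^j_{i-j}(\theta)-\gamma^j_{i-j+m}(\theta)\bigr).
\]
If this vanished for all $\theta'$, the sequence $(\gamma^j_i(\theta))_i$ would have both periods $m$ and $n$. It would then be a nonzero constant, and $\theta$ would be invertible. So for some $\theta'$, conjugation by $\tau(1+\theta')$ multiplies $\tau(1+\theta)$ by a scalar other than $1$, and $\tr\tau(1+\theta)=0$.

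Lemma \ref{lem:oneplace} now gives $\ch_0(\tau)=e_{m,n}$, and Proposition \ref{prop:addplace} gives the first assertion. By the symmetry in $q$ and $t$, we have $e_{m,n}|_{t=1}=\sum_Pq^{\area(P)}\prod_ae_a$. Both $\nabla_*^k|_{t=1}$ and the maps $e_\lambda\mapsto y^{|\lambda|-\ell(\lambda)}$ are multiplicative. Thus Proposition \ref{prop:spectral} and the proof of Theorem \ref{thm:conductors} yield the displayed formula.

Finally, pair each alphabet with $e_n$ in Proposition \ref{prop:spectral}. We have $\langle e_\lambda,e_n\rangle=1$, and $\langle\Ht_\mu,e_n\rangle$ is the eigenvalue of $\nabla$ on $\Ht_\mu$. Hence $|\mathcal{C}^k_n(\sigma)|$ is the value at $t=1$ of $\langle\nabla^ke_{m,n},e_n\rangle=\langle e_{m+kn,n},e_n\rangle$, which is the stated sum.
\end{proof}

\bigskip

The Schur positivity proved here is for numerical values of $q$, and the argument does not determine the signs of the coefficients of individual powers of $q$. It would also be worthwhile to find an automorphic counterpart of bridges, about which Burstein asks in \cite{Bur}. On bridges the symmetry is restored if we count all peaks and treat an initial down-step as a double descent. Indeed, a word with $kn$ up-steps and $n$ down-steps is specified by freely choosing equally many up-steps and down-steps to form its peaks, so the statistics equal $(r_0,\dots,r_k)$, with $\sum_jr_j=n$, on exactly $\prod_j\binom n{r_j}$ bridges. The sum $n$ in place of $n-1$ suggests a tamely ramified supercuspidal component at infinity. Non-unipotent automorphisms of bundles contribute in that case, so Proposition \ref{prop:addplace} does not cover it.

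\end{document}
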